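# Federated SGD over physical channels: a one-step proof of the convergence guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Mou showed that federated stochastic gradient descent (SGD) over noisy, quantized channels can match the centralized rate with only occasional synchronization. We give a short proof of their main theorem. Once the disagreement between workers and server is weighted by the time left until the next synchronization, the error obeys the one-step recursion of ordinary SGD. We obtain the same bound under the same schedules, at every iteration. The original proof uses an unstated identity for the mean gradient. We assume a weaker condition, and show that the theorem is false without some condition of this kind.

## 1 Introduction

Sending gradients directly over a physical channel is much cheaper than coding them, but it exposes them to noise and quantization. Zhang and Mou [ZM25] designed a federated SGD algorithm that uses such channels in both directions. Their main theorem bounds the error of the last iterate for strongly convex objectives. The bound is that of centralized SGD, plus a channel term that can be tuned to be small.

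The difficulty in the analysis comes from the downlink. Each worker receives its own noisy copy of the update and drifts away from the server. This disagreement never contracts between synchronizations. It feeds into the optimization error, which in turn feeds back into it.

The proof in [ZM25] handles this loop one synchronization interval at a time. It unrolls the disagreement and the error separately, exchanges a double sum, and cancels the result against retained negative terms. It then solves a second recursion across intervals and estimates a convolution sum. This raises a question:

> Can the guarantee be proved one iteration at a time, as for ordinary SGD?

We show that it can. The paper makes three contributions.

- We prove the main theorem of [ZM25] from a single one-step recursion, with no unrolling over intervals. The potential is the squared error plus the disagreement, weighted by a countdown to the next synchronization.
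- We make explicit a hypothesis that the original proof uses but its statement omits. Our version covers every case to which that proof applies, and also heterogeneous workers with convex, smooth risks. A two-worker example shows that it cannot be dropped.
- We derive the non-convex guarantee from the same weight in a few more lines.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Our proofs invoke no lemma of [ZM25].

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, and $\mathcal F_k$ for the history through iteration $k$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For convex functions this is equivalent to the usual quadratic upper bound [Nes04, Theorem 2.1.5].

### 1.1 Additional related works

We know of no other proof of the theorem in [ZM25]. The closest arguments concern downlink compression, and they also use potentials of the form "error plus disagreement". In Philippenko and Dieuleveut [PD21], a memory mechanism makes the disagreement contract. The MARINA-P method [GTR24, SR24] has essentially the downlink studied here, but it synchronizes on a coin flip, which gives contraction in expectation. Neither source of contraction is available under a deterministic schedule.

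Our ingredients have the following precedents.

- Weights that run down to zero at the end of an epoch appear in the analysis of non-convex SVRG [RHS+16]. Weighting by the time to the next reset is a standard device in sampled-data control [Fri10].
- Our estimates for gradients at the workers' iterates belong to perturbed iterate analysis [MPP+17]. Versions of them appear in work on local SGD [KMR20] and SCAFFOLD [KKM+20].
- Lemma 1 repeats the channel computation of [ZM25]. The final induction on the stepsizes is classical, and a form of it is also used there.

What we add is a weight for which these estimates close in one step. With it, the same quantity measures the decrease of the potential, dominates the potential, and controls the noise.

## 2 Problem setup

There are $m$ workers and one server. Worker $j$ draws samples $X_1^{(j)},X_2^{(j)},\dots$ from a distribution $\mathbb P_j$, and all samples are independent. The aim is to minimize

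$$
F(\theta):=\frac1m\sum_{j=1}^m\mathbb E_{\mathbb P_j}[f(\theta,X)],\qquad \theta\in\mathbb R^d. \tag{1}
$$

As usual, differentiation is assumed to commute with these expectations.

### 2.1 Models for physical constraints

A coded channel delivers its input exactly. A physical channel carries one of $q\ge4$ equally spaced levels $-1=z_1<\dots<z_q=1$, so the spacing satisfies $\Delta\le2/3$. A transmission has three stages.

1. The sender applies $\mathcal Q_{\rm D}$, which rounds a number in $[-1,1]$ at random to an adjacent level, preserving its mean.
2. The channel $\mathcal C$ adds independent $\mathcal N(0,\sigma_c^2)$ noise, with $\sigma_c>0$.
3. The receiver applies $\mathcal Q_{\rm C}$, which returns the nearest level.

## 3 The adaptive SGD algorithm

All constructions in this section are due to [ZM25].

### 3.1 Stochastic post-coding

The receiver applies a further random map $\mathcal H$ from the grid to itself. It is chosen so that $\mathcal K:=\mathcal H\circ\mathcal Q_{\rm C}\circ\mathcal C$ is unbiased at interior levels:

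$$
\mathbb E[\mathcal K(z_i)]=z_i\quad(1<i<q),\qquad v^*:=\max_{1<i<q}\operatorname{var}\big(\mathcal K(z_i)\big). \tag{2}
$$

The algorithm is defined whenever such a map exists. Zhang and Mou select one that minimizes $v^*$, but we use only (2). Since $|\mathcal K|\le1$, we have $v^*\le1$.

### 3.2 Scale-adaptive transformation

Fix $\omega>0$. For $x\in\mathbb R$, let $\beta(x)$ be the least integer $\beta\ge0$ with $|x|\le2^\beta\omega$. The exponent is sent over the coded channel and the normalized value over the physical channel. The receiver reconstructs

$$
\mathcal M(x):=s(x)\cdot\mathcal K\Big(\mathcal Q_{\rm D}\big(x/s(x)\big)\Big),\qquad\text{where } s(x):=\frac{2^{\beta(x)}\omega}{1-\Delta}. \tag{3}
$$

Vectors are sent entry by entry. Put $\nu^2:=(v^*+\Delta^2)\omega^2d$.

**Lemma 1.** *For every $u\in\mathbb R^d$, we have $\mathbb E[\mathcal M(u)]=u$ and $\mathbb E\|\mathcal M(u)\|^2\le41(\|u\|^2+\nu^2)$.*

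The proof is in Section 5.1.

### 3.3 Over-the-air SGD

Fix stepsizes $\eta_k>0$ and synchronization times $0=\tau_0<\tau_1<\cdots$. All machines start at $\theta_0$. In iteration $k$, worker $j$ computes $g_k^{(j)}:=\nabla f(\theta_{k-1}^{(j)},X_k^{(j)})$. The server receives these gradients over independent links and sets

$$
u_k=\frac1m\sum_{j=1}^m\mathcal M(g_k^{(j)}),\qquad \theta_k=\theta_{k-1}-\eta_ku_k. \tag{4a}
$$

It then broadcasts $u_k$, and worker $j$ receives a realization $\widehat u_k^{(j)}$ of $\mathcal M(u_k)$. The rounding $\mathcal Q_{\rm D}$ is shared by all workers, while $\mathcal K$ acts independently on each link. The workers set

$$
\theta_k^{(j)}=\begin{cases}\theta_k,&k\in\{\tau_1,\tau_2,\dots\},\\ \theta_{k-1}^{(j)}-\eta_k\widehat u_k^{(j)},&\text{otherwise.}\end{cases} \tag{4b}
$$

## 4 Theoretical guarantees

### 4.1 Technical assumptions

The first two assumptions are those of [ZM25].

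**Assumption 1.** *The function $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $\theta^*$.*

**Assumption 2.** *For all $j\in[m]$ and $\theta\in\mathbb R^d$,*

$$
\mathbb E_{\mathbb P_j}\|\nabla f(\theta,X)\|^2\le\sigma_{*,j}^2+\ell^2\big(F(\theta)-F(\theta^*)\big).
$$

We write $\sigma_*^2:=\frac1m\sum_j\sigma_{*,j}^2$.

The proof in [ZM25, Section 6.2.1] also uses the identity $\mathbb E[u_k\mid\mathcal F_{k-1}]=\frac1m\sum_j\nabla F(\theta_{k-1}^{(j)})$. This holds when the workers share one distribution, but it does not follow from Assumptions 1 and 2. We need only the following weaker condition.

**Assumption 3.** *There are convex, $L$-smooth functions $F_1,\dots,F_m$ with average $F$ such that, for every $k\ge1$,*

$$
\bar g_k:=\mathbb E[u_k\mid\mathcal F_{k-1}]=\frac1m\sum_{j=1}^m\nabla F_j(\theta_{k-1}^{(j)}). \tag{5}
$$

The identity used in [ZM25] is the case $F_1=\dots=F_m=F$. By Lemma 1, equation (5) always holds for the local risks $F_j=\mathbb E_{\mathbb P_j}[f(\cdot,X)]$. Assumption 3 therefore also allows different distributions, provided their risks are convex and $L$-smooth.

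### 4.2 Results under strongly convex settings

Let $T(k):=\sum_{t=1}^k\eta_t$. We impose the same conditions on the schedules as [ZM25]: for all $k,i\ge1$,

$$
\eta_k\le\Big(1+\frac{\mu\eta_{k+1}}8\Big)\eta_{k+1},\qquad \eta_k\le\frac{c_0}{\ell^2+L}, \tag{6a}
$$

$$
T(\tau_i)-T(\tau_{i-1})\le\frac1{2L}. \tag{6b}
$$

**Theorem 1.** *There are universal constants $c_0,c>0$ such that, under Assumptions 1–3 and conditions (6a)–(6b), for every $n\ge1$,*

$$
\mathbb E\|\theta_n-\theta^*\|^2\le e^{-\frac\mu2T(n)}\|\theta_0-\theta^*\|^2+\frac{c\,\eta_n}{\mu}\Big(\frac{\sigma_*^2}m+(v^*+\Delta^2)\omega^2d\Big). \tag{7}
$$

The proof is in Section 5.2.

Inequality (7) is exactly the bound of [ZM25, Theorem 1]. The argument there is written out for $n$ a synchronization time, whereas ours treats all $n$ alike.

The printed statement in [ZM25] lists only Assumptions 1 and 2. Read literally, for arbitrary distributions $\mathbb P_j$, it fails for every choice of universal constants.

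**Proposition 1.** *Fix a channel satisfying (2) and any $\omega,c_0,c>0$. There is a problem with $d=1$ and $m=2$ satisfying Assumptions 1 and 2, with schedules satisfying (6a)–(6b), for which (7) fails at some $n$.*

The proof is in Section 5.3. It plays no part in the proof of Theorem 1.

### 4.3 Results under non-convex settings

Let $R$ be an independent index with $\mathbb P(R=k)=\eta_{k+1}/T(n)$ for $0\le k<n$.

**Theorem 2.** *Suppose that $F_{\min}:=\inf F>-\infty$, that Assumption 3 holds without the convexity requirement, and that*

$$
\mathbb E_{\mathbb P_j}\|\nabla f(\theta,X)\|^2\le\sigma_{*,j}^2+\lambda\|\nabla F(\theta)\|^2\qquad\text{for all } j,\theta.
$$

*There are universal constants $c_0,c>0$ such that, if $\eta_k\le c_0/(L(1+\lambda))$ for all $k$ and (6b) holds, then*

$$
\mathbb E\|\nabla F(\theta_R)\|^2\le\frac{4(F(\theta_0)-F_{\min})+cL(\sigma_*^2/m+\nu^2)\sum_{k=1}^n\eta_k^2}{T(n)}.
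$$

The proof is in Section 5.4. The bound and the stepsize condition are those reached in the proof of [ZM25, Theorem 2]. The printed statement there omits the factor $4$ and writes the stepsize condition with $\ell$ rather than $\lambda$.

## 5 Proofs

Throughout, $\Sigma^2:=\sigma_*^2/m+\nu^2$ and $C:=41\cdot42$. We do not optimize constants.

### 5.1 Proof of Lemma 1

For a scalar $x$, we have $|x/s(x)|\le1-\Delta$. So $\mathcal Q_{\rm D}(x/s(x))$ is an interior level, with mean $x/s(x)$ and variance at most $\Delta^2/4$. By (2), $\mathbb E[\mathcal M(x)]=x$.

Since $s(x)\le3\max(2|x|,\omega)$ and $v^*+\Delta^2/4\le10/9$, the law of total variance gives

$$
\operatorname{var}(\mathcal M(x))\le9(4x^2+\omega^2)\Big(v^*+\frac{\Delta^2}4\Big)\le40x^2+9(v^*+\Delta^2)\omega^2.
$$

Add $x^2$ and sum over the coordinates. ∎

### 5.2 Proof of Theorem 1

Define the disagreement and the second moment of the received update by

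$$
D_k:=\frac1m\sum_{j=1}^m\mathbb E\|\theta_k^{(j)}-\theta_k\|^2,\qquad S_k:=\frac1m\sum_{j=1}^m\mathbb E\|\widehat u_k^{(j)}\|^2.
$$

The countdown weight is

$$
w_k:=2L\big(T(\tau_i)-T(k)\big)\qquad\text{for }\tau_{i-1}\le k<\tau_i,
$$

and it lies in $[0,1]$ by (6b). The potential and its rate of decrease are

$$
V_k:=\mathbb E\|\theta_k-\theta^*\|^2+w_kD_k,\qquad G_k:=2\,\mathbb E[F(\theta_k)-F(\theta^*)]+LD_k.
$$

Assumption 1 gives $\mu\le L$ and the standard bounds

$$
\mu\|\theta-\theta^*\|^2\le2\big(F(\theta)-F(\theta^*)\big),\qquad \|\nabla F(\theta)\|^2\le2L\big(F(\theta)-F(\theta^*)\big). \tag{8}
$$

In particular, $G_k\ge\mu V_k$. The next two lemmas are the usual descent and noise estimates for SGD, with $V_k$ in the role of the squared error.

**Lemma 2.** *For every $k\ge1$, we have $V_k\le V_{k-1}-\eta_kG_{k-1}+\eta_k^2S_k$.*

**Lemma 3.** *For every $k\ge1$, we have $S_k\le C\{(L+\ell^2)G_{k-1}+\Sigma^2\}$.*

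They are proved in Sections 5.2.1 and 5.2.2. Lemma 3 also shows, by induction on $k$, that all second moments involved are finite.

Take $c_0=1/(2C)$. The two lemmas and (6a) give

$$
V_k\le V_{k-1}-\frac{\eta_k}2G_{k-1}+C\Sigma^2\eta_k^2\le\Big(1-\frac{\mu\eta_k}2\Big)V_{k-1}+C\Sigma^2\eta_k^2. \tag{9}
$$

Set $\eta_0:=0$. By (6a), we have $0\le1-\mu\eta_k/2\le e^{-\mu\eta_k/2}$ and

$$
\Big(1-\frac{\mu\eta_k}2\Big)\eta_{k-1}\le\Big(1-\frac{\mu\eta_k}2\Big)\Big(1+\frac{\mu\eta_k}8\Big)\eta_k\le\eta_k-\frac{\mu\eta_k^2}3.
$$

Induction in (9) therefore yields

$$
V_n\le e^{-\frac\mu2T(n)}V_0+\frac{3C\Sigma^2\eta_n}\mu.
$$

Since $V_0=\|\theta_0-\theta^*\|^2$ and $V_n\ge\mathbb E\|\theta_n-\theta^*\|^2$, this proves (7) with $c=3C$. ∎

#### 5.2.1 Proof of Lemma 2

*The server.* For any $x,y$, split $x-\theta^*=(y-\theta^*)+(x-y)$. Convexity of $F_j$ handles the first part and smoothness the second, giving

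$$
\langle\nabla F_j(y),x-\theta^*\rangle\ge F_j(x)-F_j(\theta^*)-\frac L2\|x-y\|^2.
$$

Take $x=\theta_{k-1}$ and $y=\theta_{k-1}^{(j)}$, and average over $j$. By (5), we get $2\,\mathbb E\langle u_k,\theta_{k-1}-\theta^*\rangle\ge G_{k-1}-2LD_{k-1}$. Expanding the square in (4a) then gives

$$
\mathbb E\|\theta_k-\theta^*\|^2\le\mathbb E\|\theta_{k-1}-\theta^*\|^2-\eta_kG_{k-1}+2L\eta_kD_{k-1}+\eta_k^2\,\mathbb E\|u_k\|^2. \tag{10}
$$

*The workers.* By Lemma 1, the downlink errors $\widehat u_k^{(j)}-u_k$ have mean zero given $\mathcal F_{k-1}$ and $u_k$. Their mean square, averaged over $j$, is therefore $S_k-\mathbb E\|u_k\|^2\ge0$. We claim that

$$
w_kD_k\le(w_{k-1}-2L\eta_k)D_{k-1}+\eta_k^2\big(S_k-\mathbb E\|u_k\|^2\big). \tag{11}
$$

If $k$ is a synchronization time, this holds because $D_k=0$ and $w_{k-1}=2L\eta_k$. Otherwise, (4a)–(4b) and the mean-zero property give $D_k=D_{k-1}+\eta_k^2(S_k-\mathbb E\|u_k\|^2)$. Multiplying by $w_k=w_{k-1}-2L\eta_k\le1$ gives (11).

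Adding (10) and (11) proves the lemma. ∎

#### 5.2.2 Proof of Lemma 3

By (5), Jensen's inequality and smoothness of the $F_j$,

$$
\mathbb E\|\bar g_k-\nabla F(\theta_{k-1})\|^2\le L^2D_{k-1}. \tag{12}
$$

Hence $\mathbb E\|\bar g_k\|^2\le2N_{k-1}$, where $N_k:=\mathbb E\|\nabla F(\theta_k)\|^2+L^2D_k$. The $m$ uplink messages are independent given $\mathcal F_{k-1}$, so

$$
\mathbb E\|u_k\|^2\le2N_{k-1}+\frac1{m^2}\sum_{j=1}^m\mathbb E\|\mathcal M(g_k^{(j)})\|^2.
$$

Applying Lemma 1 to the downlink and then to each uplink gives

$$
S_k\le41\big(\mathbb E\|u_k\|^2+\nu^2\big)\le C\Big\{N_{k-1}+\frac1{m^2}\sum_{j=1}^m\mathbb E\|g_k^{(j)}\|^2+\nu^2\Big\}. \tag{13}
$$

We have not yet used convexity.

By (8), $N_{k-1}\le LG_{k-1}$. For the middle term, smoothness, Young's inequality and (8) give

$$
\begin{aligned}
F(y)-F(\theta^*)&\le F(x)-F(\theta^*)+\frac{\|\nabla F(x)\|^2}{2L}+L\|y-x\|^2\\
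&\le2\big(F(x)-F(\theta^*)\big)+L\|y-x\|^2.
\end{aligned}
$$

With $x=\theta_{k-1}$ and $y=\theta_{k-1}^{(j)}$, Assumption 2 now yields $\frac1m\sum_j\mathbb E\|g_k^{(j)}\|^2\le\sigma_*^2+\ell^2G_{k-1}$. Substituting both bounds into (13) proves the lemma. ∎

### 5.3 Proof of Proposition 1

First, $v_-:=\min_{1<i<q}\operatorname{var}(\mathcal K(z_i))$ is positive. Indeed, Gaussian noise gives every output of $\mathcal Q_{\rm C}$ positive probability, so all the variables $\mathcal K(z_i)$ have the same support. This support is not a single point, because $\mathcal K(z_2)$ and $\mathcal K(z_3)$ have different means.

For $\gamma>0$, let $f(\theta,X)=X\theta^2/2$, with $X=1+\gamma$ at worker 1 and $X=1-\gamma$ at worker 2. Then $F(\theta)=\theta^2/2$. Assumptions 1 and 2 hold with $\mu=L=1$, $\sigma_*=0$ and $\ell^2=2(1+\gamma)^2$.

Take $\theta_0=0$, $\eta_k=\eta=1/(2n)$ and $\tau_i=in$, where $n$ is even and large enough for (6a). Condition (6b) holds with equality. The bound (7) would give $\mathbb E[\theta_n^2]\le c\eta(v^*+\Delta^2)\omega^2$.

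Write the transmission errors as

$$
\zeta_k:=u_k-\frac{g_k^{(1)}+g_k^{(2)}}2,\qquad \xi_k^{(j)}:=\widehat u_k^{(j)}-u_k,\qquad \chi_k:=\frac{(1+\gamma)\xi_k^{(1)}+(1-\gamma)\xi_k^{(2)}}2.
$$

For $k\le n$, we have $\theta_{k-1}^{(j)}=\theta_{k-1}-\eta\sum_{t<k}\xi_t^{(j)}$. Hence $\theta_k=(1-\eta)\theta_{k-1}+\eta^2\sum_{t<k}\chi_t-\eta\zeta_k$, and so

$$
\theta_n=\eta\sum_{t=1}^n\big(1-(1-\eta)^{n-t}\big)\chi_t-\eta\sum_{t=1}^n(1-\eta)^{n-t}\zeta_t.
$$

The variables $\zeta_1,\chi_1,\zeta_2,\chi_2,\dots$ are martingale differences, so they are orthogonal. Given $u_t$ and the broadcast level, $\xi_t^{(1)}$ and $\xi_t^{(2)}$ are independent, each with variance at least $\omega^2v_-$. Thus $\mathbb E[\chi_t^2]\ge\gamma^2\omega^2v_-/2$.

For $t\le n/2$, we have $1-(1-\eta)^{n-t}\ge1-e^{-1/4}>1/5$. Keeping only these terms gives

$$
\mathbb E[\theta_n^2]\ge\frac n2\cdot\frac{\eta^2}{25}\cdot\frac{\gamma^2\omega^2v_-}2=\frac{\gamma^2v_-}{200}\,\eta\,\omega^2.
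$$

This contradicts (7) once $\gamma^2>200c(v^*+\Delta^2)/v_-$. ∎

### 5.4 Proof of Theorem 2

Inequalities (11)–(13) did not use convexity, so they remain valid. Define

$$
W_k:=2\,\mathbb E[F(\theta_k)-F_{\min}]+Lw_kD_k\ge0.
$$

Smoothness, the inequality $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$ and (12) give

$$
2\,\mathbb E F(\theta_k)\le2\,\mathbb E F(\theta_{k-1})-\eta_kN_{k-1}+2L^2\eta_kD_{k-1}+L\eta_k^2\,\mathbb E\|u_k\|^2.
$$

Adding $L$ times (11), we obtain $W_k\le W_{k-1}-\eta_kN_{k-1}+L\eta_k^2S_k$.

By smoothness, $\frac1m\sum_j\mathbb E\|\nabla F(\theta_{k-1}^{(j)})\|^2\le2N_{k-1}$. The noise assumption and (13) then give $S_k\le C\{(1+2\lambda)N_{k-1}+\Sigma^2\}$. With $c_0=1/(4C)$, it follows that

$$
W_k\le W_{k-1}-\frac{\eta_k}2N_{k-1}+CL\Sigma^2\eta_k^2.
$$

Sum over $k\le n$, use $N_{k-1}\ge\mathbb E\|\nabla F(\theta_{k-1})\|^2$, and divide by $T(n)/2$. This proves the theorem with $c=2C$. ∎

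## 6 Discussion

The proof explains the synchronization condition. In (10), a unit of disagreement costs $2L\eta_k$ in each iteration until it is erased. The weight $w_k$ is the total of these future costs, and (6b) says precisely that this total is at most one. Noise received by the workers therefore costs no more than the same noise added to the server's own update.

The channel enters Theorems 1 and 2 only through Lemma 1, so the argument applies to any unbiased transmission scheme with such a second-moment bound. It does not use independence between the downlinks. We leave open whether (7) holds when the local risks are $L$-smooth but only their average is convex, a case covered by neither Theorem 1 nor Proposition 1.
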